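# A Short Proof of the Error Bounds for PDE Approximation with Hidden-Layer Concatenated Physics Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorems of Qian, Zhang and Dong on hidden-layer concatenated physics informed neural networks (HLConcPINNs). The hard step is to construct a tanh network with small PDE residuals, for which the original analysis imports a long approximation theorem. We replace that theorem by a direct construction from a truncated Fourier series. The first hidden layer reproduces univariate trigonometric polynomials, by Poisson summation, and the second multiplies them, by Taylor's formula. The logarithmic factors disappear from the residual bounds, the second hidden layer becomes narrower by a factor of the resolution $N$, and all parameters are $O(N)$. We recover the three main theorems, which concern the heat equation, with the original stability constants. The same argument covers the Burgers', wave and nonlinear Klein–Gordon equations. For the first and the last of these, examples show that the stated constants need a correction, which we supply.

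**Keywords:** physics informed neural network; hidden-layer concatenation; block time marching; tanh network; Poisson summation

## 1. Introduction

Neural networks are now widely used to solve partial differential equations (PDEs). A physics informed neural network (PINN) [2] is trained by minimizing the residuals of the equation and of the initial and boundary conditions. To justify the method one must show that some network of moderate size has small residuals, and that a small training loss forces a small error.

Both questions have been studied extensively. Shin et al. [3] proved consistency for linear elliptic and parabolic problems. Mishra and Molinaro [4] controlled the error by combining PDE stability with quadrature estimates. De Ryck et al. [5, 6] established approximation rates in Sobolev norms for tanh networks with two hidden layers, and Qian et al. [7] applied them to equations of second order in time. Qian, Zhang and Dong [1] then used hidden-layer concatenation [8] and block time marching [9] to allow deeper networks, other activation functions and long time intervals. Their main theorems are Theorems 3.2–3.4 of [1], on the heat equation. All numbering and constants quoted from [1] refer to its arXiv version.

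Most of the work behind these theorems lies in [1, Lemma 9.5], which is quoted from [6]. Its proof requires local polynomials from the Bramble–Hilbert lemma, networks for odd, even and multivariate monomials, an approximate partition of unity, and estimates for gluing these together.

Other approximation results are available. Mhaskar [10] obtained optimal rates from finite differences of growing order, which give no polynomial bound on the weights; see also Li et al. [11]. Fu and Wang [12] and Bi and Deng [13] obtained Sobolev rates without logarithms and with polynomially bounded coefficients. They use a single hidden layer, of width comparable to $N^{d+1}$ in $d+1$ variables, and their proofs pass through ridge integral representations and cubature on the sphere.

This leads to the following question:

- Can the theorems of [1] be proved in a few elementary steps, with no loss in the rates, the widths or the size of the weights?

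We show that they can. The key strategy is to approximate globally, one variable at a time. A Fourier partial sum already has the required accuracy, by Parseval's identity, and it is a sum of products of univariate trigonometric polynomials. The factors and the products can both be reproduced with error $N^{-K}$, for any fixed $K$, at the cost of a constant factor in the width. The errors can therefore be added by the triangle inequality. No localization, gluing or angular discretization is needed.

The individual devices are known. Reproducing exponentials by equispaced translates of a kernel is classical [14, 15]. It is used for tanh in [12, 13, 16], and the Fourier cutoff and the slope $N/\ln N$ appear in [12, 13]. Extracting monomials by differences in the weights goes back at least to [10, 17]. Multiplication in the second layer, with high-order differences to limit the weights, is used in [5, 6]. Our stability estimates are the energy arguments of [4, 7, 1] in condensed form.

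The contributions of this paper are (i) a combination of these devices that proves the main theorems of [1] from textbook facts, and (ii) the sharper residual and size bounds that result. The entire network construction is contained in Lemmas 8.1–8.3.

Section 2 fixes the setting, and Section 3 states the main theorems. Sections 4 and 5 treat the other three equations of [1]. Section 6 gives two examples concerning their constants, and Section 7 concludes. The appendix (Section 8) proves the main theorems and does not depend on Sections 4–6.

## 2. Hidden-Layer Concatenated Physics Informed Neural Networks and Block Time Marching

### 2.1. Notation

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain. We write $\|\cdot\|_\Lambda$ for the norm of $L^2(\Lambda)$ and $(\cdot,\cdot)$ for the inner product of $L^2(D)$. Regularity of class $C^k$ is meant up to the boundary. As in [1], $\|w\|_{C^1(\Lambda)}$ bounds both $|w|$ and the length of the full gradient of $w$ on $\Lambda$. A classical solution is $C^2$ in the interior (only in $x$, for parabolic equations). Constants in $\lesssim$ do not depend on the resolution, denoted by $N$ or $n$.

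### 2.2. Hidden-Layer Concatenated Networks

A HLConcPINN with hidden widths $l_1,\dots,l_{L-1}$, where $L\ge3$, is a function

$$u_\theta(z)=b_L+\sum_{r=1}^{L-1}V_ry_r,\qquad y_r=\sigma_r(W_ry_{r-1}+b_r)\in\mathbb R^{l_r},\qquad y_0=z=(x,t).$$

Here $\sigma_1=\sigma_2=\tanh$, the other activations are arbitrary smooth functions, and $\theta$ collects the $V_r,W_r,b_r$.

We say that $u_\theta$ has *resolution $N$* if it equals an ordinary tanh network with two hidden layers, of widths at most $N$ and $N^d$, whose parameters are $O(N)$. Setting the unused parameters to zero realizes such a function in every concatenated architecture with $l_1\ge N$ and $l_2\ge N^d$. The depth and the later activations play no role.

### 2.3. Block Time Marching

Let $\Delta t=T/l$ and $t_i=i\Delta t$. For $1\le i\le l$ set

$$\Omega_i=D\times(t_{i-1},t_i),\quad \Omega_{*i}=\partial D\times(t_{i-1},t_i),\quad \widetilde\Omega_i=D\times(0,t_i),\quad \widetilde\Omega_{*i}=\partial D\times(0,t_i).$$

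Block $i$ has its own network $u_{\theta_i}$, with error $\hat u_i=u_{\theta_i}-u$ against the exact solution $u$. We let $u_{\theta_0}(\cdot,0)$ be the initial data, so that $\hat u_0(\cdot,0)=0$. The temporal residuals are

$$R_{tb_i}^{\,j}=(u_{\theta_i}-u_{\theta_{j-1}})(\cdot,t_{j-1})=(\hat u_i-\hat u_{j-1})(\cdot,t_{j-1}),\qquad 1\le j\le i.\tag{1}$$

We abbreviate $B_i=\|u\|_{C^1(\widetilde\Omega_{*i})}+\|u_{\theta_i}\|_{C^1(\widetilde\Omega_{*i})}$.

### 2.4. Residuals and Training Sets

The training points are the nodes of quadrature rules $\mathcal Q_M^\Lambda$ with $M$ nodes and positive weights. We keep the standing hypothesis [1, Eq. (3)],

$$\Big|\int_\Lambda F-\mathcal Q_M^\Lambda[F]\Big|\le C_FM^{-2/\dim\Lambda},\qquad C_F\le C_\Lambda\|F\|_{C^2(\Lambda)}.$$

For the midpoint rule on a box, this is Taylor's formula at the center of each cell. Every residual $R\in C^2(\Lambda)$ then satisfies

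$$\|R\|_\Lambda^2\le[R]_\Lambda^2:=\mathcal Q_M^\Lambda[|R|^2]+C_{|R|^2}M^{-2/\dim\Lambda}.\tag{2}$$

In a statement about block $i$, each block $j\le i$ is understood to use at least $M_{int}$, $M_{tb}$ and $M_{sb}$ nodes in $\Omega_j$, $D$ and $\Omega_{*j}$, respectively. Errors propagate forward, so this convention is also implicit in the $\mathcal O$-terms of [1].

## 3. HLConcPINN for Approximating the Heat Equation

### 3.1. Heat Equation

Consider

$$\partial_tu-\Delta u=f\ \text{ in }D\times(0,T),\qquad u(\cdot,0)=u_{in},\qquad u|_{\partial D}=u_d.\tag{3}$$

### 3.2. Hidden-Layer Concatenated Physics Informed Neural Networks

The residuals are (1) and

$$R_{int_i}=\partial_tu_{\theta_i}-\Delta u_{\theta_i}-f=\partial_t\hat u_i-\Delta\hat u_i,\qquad R_{sb_i}=u_{\theta_i}|_{\partial D}-u_d=\hat u_i|_{\partial D}.\tag{4}$$

The generalization error is defined by $\mathcal E_{G_0}=0$ and

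$$\mathcal E_{G_i}^2=\mathcal E_{G_{i-1}}^2+\|R_{int_i}\|_{\Omega_i}^2+\sum_{j=1}^i\|R_{tb_i}^{\,j}\|_D^2+\|R_{sb_i}\|_{\Omega_{*i}}.\tag{5}$$

Replacing every integral by its quadrature gives the training loss $\mathcal E_{T_i}^2$.

**Remark 3.1.** The terms with $j<i$ distinguish the extended marching scheme of [1] from the original scheme of [9]. Our stability proofs use only the term $j=i$, so the results hold for both schemes.

### 3.3. Error Analysis

The following three theorems carry the same numbers as in [1]. They are proved in Section 8.2.

**Theorem 3.2.** *Let $k\ge3$, and let $u\in H^k(\widetilde\Omega_i)$ solve (3). For every integer $N\ge1$ there are HLConcPINNs $u_{\theta_1},\dots,u_{\theta_i}$ of resolution $N$ such that*

$$\|R_{int_i}\|_{\widetilde\Omega_i}\lesssim N^{-k+2},\qquad \|R_{tb_i}^{\,j}\|_D,\ \|R_{sb_i}\|_{\widetilde\Omega_{*i}}\lesssim N^{-k+1/2}\quad(1\le j\le i).\tag{6}$$

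The bounds in [1] are $N^{-k+2}\ln^2N$ and $N^{-k+1}\ln N$. There the meaning of $N$ is fixed by [1, Lemma 9.5]. That lemma allows widths exceeding $2N$ and $2N^{d+1}$, and weights $O(N^\gamma+N\ln N)$ with an exponent $\gamma>0$. Our networks meet all of these restrictions.

The next two theorems apply to arbitrary networks, and in particular to trained ones.

**Theorem 3.3.** *Let $u\in C^1(\widetilde\Omega_i)$ be a classical solution of (3). Then, for $t_{i-1}\le\tau\le t_i$,*

$$\|\hat u_i(\cdot,\tau)\|_D^2\le C_{G_i}e^{\Delta t},\qquad \|\hat u_i\|_{\Omega_i}^2\le C_{G_i}\Delta t\,e^{\Delta t},$$

*where $C_{G_0}=0$, $C_{G_i}=\widetilde C_{G_i}+2C_{G_{i-1}}e^{\Delta t}$, and*

$$\widetilde C_{G_i}=2\sum_{j=1}^i\|R_{tb_i}^{\,j}\|_D^2+\|R_{int_i}\|_{\Omega_i}^2+2(|\partial D|\Delta t)^{1/2}B_i\|R_{sb_i}\|_{\Omega_{*i}}.$$

**Theorem 3.4.** *Let $u\in C^4(\widetilde\Omega_i)$ solve (3). Define $C_{T_i}$ as $C_{G_i}$, with each residual norm $\|R\|_\Lambda$ replaced by $[R]_\Lambda$. Then*

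$$\|\hat u_i\|_{\Omega_i}^2\le C_{T_i}\Delta t\,e^{\Delta t}=\mathcal O\Big(\mathcal E_{T_i}^2+M_{int}^{-\frac2{d+1}}+M_{tb}^{-\frac2d}+M_{sb}^{-\frac1d}\Big).\tag{7}$$

*The constant in $\mathcal O$ is uniform over networks with a given architecture and a given bound on the parameters.*

The quantities $C_{G_i}$ and $C_{T_i}$ are exactly those of [1].

## 4. HLConcPINN for Approximating the Burgers' Equation

### 4.1. Viscous Burgers' Equation and Residuals

On $D=(x_1,x_2)$ consider $\partial_tu-\nu\partial_x^2u+u\,\partial_xu=f$, with $\nu>0$ and with initial and Dirichlet data. The residuals are (1) and

$$R_{int_i}=\partial_t\hat u_i-\nu\partial_x^2\hat u_i+\hat u_i\,\partial_xu_{\theta_i}+u\,\partial_x\hat u_i,\qquad R_{sb_i}=\hat u_i|_{\partial D}.\tag{8}$$

Put $\rho_{ir}=\|R_{sb_i}(x_r,\cdot)\|_{(t_{i-1},t_i)}$. The loss is (5) with its last term replaced by $\sum_{r=1}^2(\rho_{ir}+\rho_{ir}^2)$.

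### 4.2. Error Analysis

**Theorem 4.1.** *(a) If $u\in H^k(\widetilde\Omega_i)$ with $k\ge3$, there are HLConcPINNs of resolution $N$ satisfying (6).*

*(b) Let $u\in C^1(\widetilde\Omega_i)$ be a classical solution. For arbitrary networks, $E_i(t)=\|\hat u_i(\cdot,t)\|_D^2$ satisfies*

$$\max_{[t_{i-1},t_i]}E_i\le C_{G_i}e^{\lambda_i\Delta t},\qquad C_{G_i}=\widetilde C_{G_i}+2C_{G_{i-1}}e^{\lambda_{i-1}\Delta t},\qquad C_{G_0}=\lambda_0=0,\tag{9}$$

*where $\lambda_i=1+2\|u_{\theta_i}\|_{C^1(\widetilde\Omega_i)}+\|u\|_{C^1(\widetilde\Omega_i)}$ and*

$$\widetilde C_{G_i}=2\sum_{j=1}^i\|R_{tb_i}^{\,j}\|_D^2+\|R_{int_i}\|_{\Omega_i}^2+\sum_{r=1}^2\Big(2\nu\Delta t^{1/2}B_i\rho_{ir}+\|u\|_{C^0(\widetilde\Omega_{*i})}\rho_{ir}^2\Big).$$

*(c) If $u\in C^4(\widetilde\Omega_i)$, then (9) also holds with $[R]_\Lambda$ in place of each residual norm, and $\int_{t_{i-1}}^{t_i}E_i\,dt$ obeys the $\mathcal O$-bound in (7).*

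*Proof.* (a) Use the networks from the proof of Theorem 3.2. Only the last two terms of $R_{int_i}$ are new. Since $H^2\subset L^\infty$ in two variables, their $L^2$ norm is

$$\lesssim\|\hat u_i\|_{H^2}\big(\|u_{\theta_i}\|_{H^1}+\|u\|_{H^2}\big)\lesssim N^{-k+2}.$$

(b) Multiplying (8) by $2\hat u_i$ and integrating by parts gives

$$E_i'=2(R_{int_i},\hat u_i)-2\nu\|\partial_x\hat u_i\|_D^2+(\partial_xu-2\partial_xu_{\theta_i},\hat u_i^2)+\big[2\nu\hat u_i\partial_x\hat u_i-u\hat u_i^2\big]_{x_1}^{x_2}.$$

The first three terms sum to at most $\lambda_iE_i+\|R_{int_i}\|_D^2$. By Cauchy–Schwarz, the time integral of the modulus of the last term is at most the sum over $r$ in $\widetilde C_{G_i}$. Now apply (1) and Lemma 8.4.

(c) Insert (2), as in the proof of Theorem 3.4. ∎

In [1, Theorem 4.2], both $\lambda_i-1$ and the coefficient of $\rho_{ir}^2$ carry an extra factor $\Delta t^{1/2}$, and the recursion uses $\lambda_i$ in place of $\lambda_{i-1}$. Example 6.1 shows that this version fails for small $\Delta t$.

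## 5. HLConcPINN for Approximating the Wave and Nonlinear Klein–Gordon Equations

### 5.1. Equations and Residuals

Consider, with initial data for $u$ and $v$,

$$\partial_tu=v,\qquad \varepsilon^2\partial_tv=a^2\Delta u-\varepsilon_1^2u-g(u)+f.$$

Here $\varepsilon,a>0$, $\varepsilon_1\ge0$, and $g$ has Lipschitz constant $L_g$. The Klein–Gordon problem has Dirichlet data. The wave problem has $\varepsilon=a=1$, $\varepsilon_1=0$, $g=0$, and periodic conditions on $D=(0,1)^d$.

With $\hat v_i=v_{\theta_i}-v$, the interior residuals are

$$R_{int1_i}=\partial_t\hat u_i-\hat v_i,\qquad R_{int2_i}=\varepsilon^2\partial_t\hat v_i-a^2\Delta\hat u_i+\varepsilon_1^2\hat u_i+g(u_{\theta_i})-g(u).$$

The temporal residuals $R_{tb1_i}^{\,j}$ and $R_{tb2_i}^{\,j}$ are given by (1) for $u$ and $v$. For the Klein–Gordon problem set $R_{sb1_i}=\hat v_i|_{\partial D}$ and $R_{sb2_i}=0$. For the wave problem, let $x'$ be the point of the opposite face identified with $x\in\partial D$, and set

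$$R_{sb1_i}=\hat v_i(x,t)-\hat v_i(x',t),\qquad R_{sb2_i}=\nabla\hat u_i(x,t)-\nabla\hat u_i(x',t).$$

The loss is formed as in (5) from these residuals, together with $\nabla R_{int1_i}$ and $\nabla R_{tb1_i}^{\,j}$.

### 5.2. Error Analysis

**Theorem 5.1.** *(a) Let $u\in H^k(\widetilde\Omega_i)$ and $v\in H^{k-1}(\widetilde\Omega_i)$ with $k\ge3$. There are HLConcPINNs $u_{\theta_j},v_{\theta_j}$ $(j\le i)$ of resolution $N$ such that, in $L^2$ over $\widetilde\Omega_i$, $D$ or $\widetilde\Omega_{*i}$ as appropriate,*

$$\|R_{int1_i}\|,\ \|R_{tb1_i}^{\,j}\|\lesssim N^{-k+1},\qquad \|R_{int2_i}\|,\ \|\nabla R_{int1_i}\|\lesssim N^{-k+2},$$

$$\|R_{tb2_i}^{\,j}\|,\ \|\nabla R_{tb1_i}^{\,j}\|,\ \|R_{sb1_i}\|,\ \|R_{sb2_i}\|\lesssim N^{-k+3/2}.$$

*(b) Let $(u,v)\in C^1(\widetilde\Omega_i)\times C^0(\widetilde\Omega_i)$ be a classical solution. For arbitrary networks, $E_i=\|\hat u_i\|_D^2+a^2\|\nabla\hat u_i\|_D^2+\varepsilon^2\|\hat v_i\|_D^2$ satisfies (9) with $\lambda_i=(2+\varepsilon_1^2+L_g)\max\{1,\varepsilon^{-2}\}$ and*

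$$\begin{aligned}\widetilde C_{G_i}={}&\|R_{int1_i}\|_{\Omega_i}^2+\|R_{int2_i}\|_{\Omega_i}^2+a^2\|\nabla R_{int1_i}\|_{\Omega_i}^2\\&+2\sum_{j=1}^i\Big(\|R_{tb1_i}^{\,j}\|_D^2+a^2\|\nabla R_{tb1_i}^{\,j}\|_D^2+\varepsilon^2\|R_{tb2_i}^{\,j}\|_D^2\Big)\\&+2a^2(|\partial D|\Delta t)^{1/2}\big(B_i\|R_{sb1_i}\|_{\Omega_{*i}}+B_i'\|R_{sb2_i}\|_{\Omega_{*i}}\big),\end{aligned}$$

*where $B_i'=\|v\|_{C^0(\widetilde\Omega_{*i})}+\|v_{\theta_i}\|_{C^0(\widetilde\Omega_{*i})}$.*

*(c) If $u\in C^4$, $v\in C^3$ and $g\in C^2$, the conclusion of Theorem 4.1(c) holds.*

*Proof.* (a) Apply Lemma 8.3 to $u$ with order $k$ and to $v$ with order $k-1$. This bounds the interior residuals, since $|g(u_{\theta_i})-g(u)|\le L_g|\hat u_i|$. For the others, apply the trace inequality (10) to $\hat u_j$, $\nabla\hat u_j$ and $\hat v_j$, as in the proof of Theorem 3.2.

(b) The divergence theorem gives

$$\begin{aligned}E_i'={}&2(\hat u_i,\hat v_i+R_{int1_i})+2a^2(\nabla\hat u_i,\nabla R_{int1_i})\\&+2\big(\hat v_i,R_{int2_i}-\varepsilon_1^2\hat u_i-g(u_{\theta_i})+g(u)\big)+2a^2\int_{\partial D}\hat v_i\,\nabla\hat u_i\cdot\mathbf n.\end{aligned}$$

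The three inner products sum to at most

$$\lambda_iE_i+\|R_{int1_i}\|_D^2+\|R_{int2_i}\|_D^2+a^2\|\nabla R_{int1_i}\|_D^2.$$

For Dirichlet data the boundary integrand is at most $B_i|R_{sb1_i}|$ in modulus. In the periodic case its values at $x$ and $x'$ add up to $(R_{sb1_i}\nabla\hat u_i(x)+\hat v_i(x')R_{sb2_i})\cdot\mathbf n(x)$. In both cases Cauchy–Schwarz on $\Omega_{*i}$ gives the last line of $\widetilde C_{G_i}$. Now apply (1) and Lemma 8.4.

(c) All the residuals are $C^2$, so (2) applies as in the proof of Theorem 3.4. ∎

For the wave equation $\lambda_i=2$, and we recover [1, Theorems 5.1–5.3]. For the Klein–Gordon equation, [1, Theorem 6.2] states the exponent $2+\varepsilon_1^2+L_g+a^2$. That statement follows from (b) when $\varepsilon\ge1$, and Example 6.2 shows that it can fail for small $\varepsilon$. The condition $g\in C^2$ is not stated in [1], but it is what makes the quadrature estimate applicable to $R_{int2_i}$.

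## 6. Analytical Examples

Both examples use one time block, with smooth functions in place of networks. Every smooth function is a $C^2$ limit of networks, by (14) below and the $C^2$ convergence of the Fourier series of a smooth periodic extension. The strict violations therefore persist for networks.

**Example 6.1 (Burgers' equation).** Let $D=(-1,1)$ and $u=-x/\Delta t$, with matching data. Take

$$\hat u_1=e^{t/\Delta t}\chi(xe^{t/\Delta t}),\qquad 0\ne\chi\in C_c^\infty(D).$$

Then $R_{sb_1}=0$ and $R_{tb_1}^{\,1}=\chi$. The residual $R_{int_1}=\hat u_1\partial_x\hat u_1-\nu\partial_x^2\hat u_1$ is bounded uniformly in $\Delta t$, and all the $C^1$ norms are $O(1/\Delta t)$. As $\Delta t\to0$, the bound on $E_1$ in [1, Theorem 4.2] therefore tends to $2\|\chi\|_D^2$. However, $E_1(\Delta t)=e\|\chi\|_D^2$.

**Example 6.2 (Klein–Gordon equation).** Let $D=(0,1)$, $\Delta t=1$, $a=\varepsilon$, $\varepsilon_1=0$ and $g=f=u=v=0$. Take $\hat u_1=t^2\sin\pi x$ and $\hat v_1=\partial_t\hat u_1$. The only nonzero residual is

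$$R_{int2_1}=\varepsilon^2(2+\pi^2t^2)\sin\pi x.$$

The bound in [1, Theorem 6.2] is thus $O(\varepsilon^4)$ as $\varepsilon\to0$, whereas $E_1(1)\ge1/2$.

## 7. Concluding Remarks

The main theorems of [1] follow from Fourier truncation, one Poisson summation, one Taylor expansion and an energy estimate. The resulting networks have hidden widths $N$ and $N^d$, hence $O(N^{d+1})$ nonzero parameters, each of size $O(N)$. As in [1, Theorem 3.2], the constants in the residual bounds are left implicit, and we have not tried to make them small. Lemma 8.3 does not refer to any equation, so it can also be used for elliptic problems in two or more variables.

## 8. Appendix: Auxiliary Results and Proofs of Main Theorems

### 8.1. Some Auxiliary Results

We use two standard facts about a bounded Lipschitz domain $\Omega\subset\mathbb R^p$. There is a bounded extension operator $H^k(\Omega)\to H^k(\mathbb R^p)$ [18, Chapter VI, Theorem 5]. Also, every $w\in H^1(\Omega)$ satisfies the trace inequality [19, Theorem 1.6.6]

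$$\|w\|_{\partial\Omega}^2\le C_\Omega\|w\|_\Omega\|w\|_{H^1(\Omega)}.\tag{10}$$

The function $\phi=\tanh'$ has the Fourier transform $\widehat\phi(\omega)=\int\phi(s)e^{-\mathrm i\omega s}ds=\pi\omega/\sinh(\pi\omega/2)$. We need only the bounds

$$e^{-2|\omega|}\le\widehat\phi(\omega)\lesssim e^{-|\omega|},\qquad |\phi(s)|+|\phi'(s)|\lesssim e^{-2|s|}.\tag{11}$$

Fix integers $p\ge2$ and $K\ge1$, on which the constants below may depend. For an integer $n\ge2$, let $\mathcal T_n$ be the set of real trigonometric polynomials $h(s)=\sum_{|\xi|\le n}h_\xi e^{\mathrm i\xi s}$ with $\sum|h_\xi|\le1$.

**Lemma 8.1 (first hidden layer).** *Put $\kappa=2pn/\ln n$ and $J=p(K+3)n$. For every $h\in\mathcal T_n$ there are real numbers $c,c_j=O(n^{1+1/p})$ such that*

$$\tilde h(s)=c+\sum_{|j|\le2J}c_j\tanh\big(\kappa(s-j/J)\big)\qquad\text{satisfies}\qquad\|\tilde h-h\|_{C^2[-1,1]}\lesssim n^{-K}.$$

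*Proof.* By taking linear combinations and real parts, it suffices to treat $h=e^{\mathrm i\xi s}$ with $|\xi|\le n$, allowing complex coefficients. Poisson summation for the Schwartz function $y\mapsto\kappa e^{\mathrm i\xi y}\phi(\kappa(s-y))$ gives

$$\frac\kappa J\sum_{j\in\mathbb Z}e^{\mathrm i\xi j/J}\phi\big(\kappa(s-j/J)\big)=\sum_{r\in\mathbb Z}\widehat\phi\Big(\frac{\xi+2\pi rJ}{\kappa}\Big)e^{\mathrm i(\xi+2\pi rJ)s}.$$

We discard the terms with $|j|>2J$ and those with $r\ne0$, estimating them in $C^1[-1,1]$ by (11). The former contribute

$$\lesssim\kappa^2\int_1^\infty e^{-2\kappa y}\,dy\lesssim n^{-K-2}.$$

For $r\ne0$ we have $|\xi+2\pi rJ|/\kappa\ge2|r|J/\kappa=(K+3)|r|\ln n$. The latter therefore contribute

$$\lesssim\sum_{r\ge1}rn\cdot n^{-(K+3)r}\lesssim n^{-K-2}.$$

Hence

$$\frac\kappa J\sum_{|j|\le2J}e^{\mathrm i\xi j/J}\phi\big(\kappa(s-j/J)\big)=\widehat\phi(\xi/\kappa)\,e^{\mathrm i\xi s}+O(n^{-K-2})\quad\text{in }C^1[-1,1].\tag{12}$$

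By (11), the number $\zeta=\mathrm i\xi/\widehat\phi(\xi/\kappa)$ satisfies $|\zeta|\le ne^{2n/\kappa}=n^{1+1/p}\le n^2$. Multiply (12) by $\zeta$, integrate from $0$ to $s$, and add $1$. This gives the claim with $c_j=\zeta e^{\mathrm i\xi j/J}/J$ and $c=1+\sum_jc_j\tanh(\kappa j/J)$, since $\sum_j|c_j|\le5|\zeta|$. ∎

**Lemma 8.2 (second hidden layer).** *Let $\Pi(y)=y_1\cdots y_p$ and $q=p(K+1)$. There are real numbers $b$ and $\gamma_\beta$, independent of $n$, such that*

$$\Pi_n(y)=n\sum_{\beta\in\{0,\dots,q\}^p}\gamma_\beta\tanh\big(b+n^{-1/p}\beta\cdot y\big)$$

*satisfies $\|\Pi_n-\Pi\|_{C^2(Y)}\lesssim n^{-K}$ on each fixed bounded set $Y\subset\mathbb R^p$.*

*Proof.* Since $\tanh$ is not a polynomial, we can choose $b$ with $\tanh^{(p)}(b)\ne0$. Solve the Vandermonde system $\sum_{r=0}^q\eta_rr^j=\delta_{j1}$ for $0\le j\le q$, and put $\gamma_\beta=\eta_{\beta_1}\cdots\eta_{\beta_p}/\tanh^{(p)}(b)$.

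For $|\alpha|\le q$, the derivative $\partial^\alpha$ of $\sum_\beta\gamma_\beta\tanh(b+\beta\cdot y)$ at $y=0$ is $\tanh^{(|\alpha|)}(b)\sum_\beta\gamma_\beta\beta^\alpha$. This equals $1$ for $\alpha=(1,\dots,1)$ and $0$ otherwise, exactly as for $\Pi$. Thus all derivatives of order at most $q$ of

$$G(y)=\sum_\beta\gamma_\beta\tanh(b+\beta\cdot y)-\Pi(y)$$

vanish at $0$. Now $\Pi_n(y)-\Pi(y)=nG(n^{-1/p}y)$. By Taylor's formula, its $C^2(Y)$ norm is $\lesssim n^{1-(q+1)/p}\le n^{-K}$. ∎

**Lemma 8.3 (approximation).** *Let $\Omega\subset\mathbb R^p$ be a bounded Lipschitz domain, and let $w\in H^k(\Omega)$, where $p,k\ge2$. For every integer $N\ge1$ there is a tanh network $w_N$ with two hidden layers, of widths at most $N$ and $N^{p-1}$ and with parameters $O(N)$, such that*

$$\|w-w_N\|_{H^m(\Omega)}\lesssim N^{m-k}\|w\|_{H^k(\Omega)},\qquad m=0,1,2.$$

*Proof.* After rescaling the input and the output, we may assume that $\Omega\subset[-1,1]^p$ and that $\|w\|_{H^k(\Omega)}$ is a small fixed constant. Extend $w$, multiply it by a cutoff supported in $(-\pi,\pi)^p$ and equal to $1$ on $[-1,1]^p$, and regard the result as a periodic function. Let $S$ be its Fourier sum over the frequencies $\xi$ with $\max_r|\xi_r|\le n$. Parseval's identity gives

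$$\|w-S\|_{H^m(\Omega)}\lesssim n^{m-k},\qquad m=0,1,2.\tag{13}$$

Expand $S$ in the basis $1,\cos\xi s,\sin\xi s$ in each of the first $p-1$ variables:

$$S(z)=\sum_{\mu=1}^{(2n+1)^{p-1}}\Pi(H_\mu(z)),\qquad H_\mu(z)=\big(h_{\mu1}(z_1),\dots,h_{\mu p}(z_p)\big).$$

The first $p-1$ factors are basis functions, so they lie in $\mathcal T_n$. By Cauchy–Schwarz and Parseval, the Fourier coefficients of the last factor have absolute sum $\lesssim\|h_{\mu p}\|_{H^1(-\pi,\pi)}\lesssim\|w\|_{H^k(\Omega)}$. By our normalization, this factor also lies in $\mathcal T_n$.

Take $K=k+p+1$. Apply Lemma 8.1 to each component of $H_\mu$ to obtain $\widetilde H_\mu$, and define

$$w_N=\sum_\mu\Pi_n\circ\widetilde H_\mu.$$

On $[-1,1]^p$, the derivatives of $H_\mu$ and $\widetilde H_\mu$ of order $r=0,1,2$ are $O(n^r)$. Write

$$\Pi_n\circ\widetilde H_\mu-\Pi\circ H_\mu=(\Pi_n-\Pi)\circ\widetilde H_\mu+\big(\Pi\circ\widetilde H_\mu-\Pi\circ H_\mu\big).$$

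The first term is $O(n^{2-K})$ in $C^2$, by Lemma 8.2 and the chain rule. So is the second, by Lemma 8.1 applied to one factor at a time. Summing over $\mu$ gives

$$\|w_N-S\|_{C^2([-1,1]^p)}\lesssim n^{p-1}n^{2-K}=n^{-k}.\tag{14}$$

It remains to read off the size of $w_N$. Its first layer consists of the $p(4J+1)$ nodes $\tanh(\kappa(z_r-j/J))$, which are shared by all $\mu$. Its second layer consists of the $(q+1)^p(2n+1)^{p-1}$ nodes $\tanh(b+n^{-1/p}\beta\cdot\widetilde H_\mu)$. The parameters of the first, second and output layers are $O(\kappa)$, $O(n^{-1/p}n^{1+1/p})$ and $O(n)$, so all are $O(n)$.

The two widths are at most $An$ and $An^{p-1}$, for some $A=A(p,k)\ge1$. If $N\ge2A$, take $n=\lfloor N/A\rfloor$ and combine (13) with (14). If $N<2A$, the zero network satisfies the claim. ∎

**Lemma 8.4 (time marching).** *Let $E_0(t_0)=0$. For $i\ge1$, let $E_i\ge0$ be absolutely continuous on $[t_{i-1},t_i]$. Suppose that, with constants $\lambda_i\ge0$ and functions $r_i\ge0$,*

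$$E_i'\le\lambda_iE_i+r_i,\qquad E_i(t_{i-1})+\int_{t_{i-1}}^{t_i}r_i\,dt\le2E_{i-1}(t_{i-1})+\widetilde C_{G_i}.$$

*Then $E_i\le C_{G_i}e^{\lambda_i\Delta t}$, where $C_{G_i}=\widetilde C_{G_i}+2C_{G_{i-1}}e^{\lambda_{i-1}\Delta t}$ and $C_{G_0}=\lambda_0=0$.*

*Proof.* Integrating $(e^{-\lambda_i(t-t_{i-1})}E_i)'\le r_i$ gives $E_i\le(2E_{i-1}(t_{i-1})+\widetilde C_{G_i})e^{\lambda_i\Delta t}$. The claim follows by induction on $i$. ∎

### 8.2. Proof of Main Theorems from Section 3: Heat Equation

**Proof of Theorem 3.2.** For each $j\le i$, apply Lemma 8.3 to $u$ on $\widetilde\Omega_j$, with $p=d+1$. This gives networks $u_{\theta_j}$ of resolution $N$ with

$$\|\hat u_j\|_{H^m(\widetilde\Omega_j)}\lesssim N^{m-k},\qquad m=0,1,2.$$

By (4), the case $m=2$ bounds $R_{int_i}$. The set $\widetilde\Omega_{*j}$ and each slice $D\times\{t_r\}$ with $0\le r\le j$ lie in the boundary of one of the cylinders $\widetilde\Omega_1,\dots,\widetilde\Omega_j$. By (10), the $L^2$ norm of $\hat u_j$ on each of these sets is $\lesssim N^{-k+1/2}$. In view of (1) and (4), this bounds the remaining residuals. ∎

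**Proof of Theorem 3.3.** We may assume that $C_{G_i}$ is finite. Let $E_i(t)=\|\hat u_i(\cdot,t)\|_D^2$. By (4),

$$\partial_t(\hat u_i^2)=2\hat u_iR_{int_i}-2|\nabla\hat u_i|^2+2\nabla\cdot(\hat u_i\nabla\hat u_i).$$

The field $\hat u_i\nabla\hat u_i$ is continuous up to the boundary and the other terms are integrable, so the divergence theorem applies. On $\Omega_{*i}$ we have $\hat u_i=R_{sb_i}$ and $|\nabla\hat u_i|\le B_i$. Hence

$$E_i'\le E_i+r_i,\qquad r_i(t)=\|R_{int_i}(\cdot,t)\|_D^2+2B_i\int_{\partial D}|R_{sb_i}(\cdot,t)|.$$

Cauchy–Schwarz and (1) give

$$\int_{t_{i-1}}^{t_i}r_i\,dt\le\|R_{int_i}\|_{\Omega_i}^2+2(|\partial D|\Delta t)^{1/2}B_i\|R_{sb_i}\|_{\Omega_{*i}},\qquad E_i(t_{i-1})\le2E_{i-1}(t_{i-1})+2\|R_{tb_i}^{\,i}\|_D^2.$$

The same estimates hold on the earlier blocks. Lemma 8.4 with $\lambda_1=\dots=\lambda_i=1$ yields the first bound, and integration in $\tau$ yields the second. ∎

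**Proof of Theorem 3.4.** Since $u\in C^4$, the residuals (1) and (4) are $C^2$. The quantity $C_{G_i}$ is increasing in each residual norm, so (2) gives $C_{G_i}\le C_{T_i}$. Theorem 3.3 then proves the inequality in (7).

Unrolling the recursion shows that $C_{T_i}$ is a linear combination of the terms $[R_{int_j}]^2$, $[R_{tb_j}^{\,r}]^2$ and $[R_{sb_j}]$, for $r\le j\le i$. Their domains have dimensions $d+1$, $d$ and $d$. Applying $\sqrt{x+y}\le\sqrt x+\sqrt y$ to the boundary terms gives the $\mathcal O$-bound.

The constant depends on the networks only through a bound on their $C^4$ norms. For a given architecture, $u_\theta(z)$ is smooth in $(\theta,z)$, so these norms are uniformly bounded on bounded sets of parameters. ∎
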